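# Distributed submodular maximization: the price of concealing the policy sets

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A team of networked agents maximizes a shared monotone submodular utility, each agent choosing from a policy set that only it knows. Earlier work bounds by $\gamma$ the probability that an eavesdropper identifies a selected policy. We ask what it costs to conceal the policy sets themselves, so that changing one agent's set changes the joint view of all other parties by at most $\gamma$ in total variation. We assume passive observers and a value oracle that accepts only policies owned by some agent. For teams of at least $\gamma^{-1}\ln(\mathrm e/\gamma)$ agents, we show that the best worst-case approximation factor, in expectation, is $\sqrt{\gamma\ln(1/\gamma)}\pm O(\sqrt\gamma)$. This determines the trade-off, including its leading constant, as $\gamma\to0$. The factor is reached, for teams of any size, by a polynomial-time algorithm in which a few random agents announce greedy lists and the others select silently. The converse allows unlimited computation and communication. If the utility is instead public and the messages need only be $(\varepsilon,\gamma)$-differentially private, for any fixed $\varepsilon$, the worst-case factor over large teams and large policy catalogs grows by a multiple of at most $\sqrt2+o(1)$.**

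## I. Introduction

A team $\mathcal A=\{1,\dots,N\}$ of agents exchanges messages over a connected undirected graph. Agent $a$ owns a finite nonempty policy set $\mathcal P_a\subset\mathcal U_a$, where the catalogs $\mathcal U_a$ of conceivable policies are disjoint. It may select up to $\kappa_a\geq1$ policies. The team shares a normalized, monotone, submodular utility $f$, defined on the finite subsets of $\bigcup_a\mathcal U_a$. With $\mathcal P=\bigcup_a\mathcal P_a$, its problem is

$$\max_{\mathcal R\subset\mathcal P} f(\mathcal R)\quad\text{s.t.}\quad|\mathcal R\cap\mathcal P_a|\le\kappa_a,\ \ a\in\mathcal A.\tag{1}$$

The budgets $\kappa_a$ are public, but $\mathcal P_a$ is initially known only to its owner. Except in Theorem 4.4, the catalogs are infinite, $f$ is available only through a value oracle, and every query must be a subset of $\mathcal P$. An agent can thus evaluate a teammate's policy once it learns the name, but cannot find that policy by searching the catalog. An algorithm has *factor* $\alpha$ if its output $\bar{\mathcal R}=\bigcup_a\bar{\mathcal R}_a$ satisfies $\mathbb E[f(\bar{\mathcal R})]\ge\alpha f(\mathcal R^\star)$ on every instance, where $\mathcal R^\star$ solves (1).

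All agents follow the algorithm, but they may pool their observations with one another and with an eavesdropper. We require that this reveal little about any one policy set.

*Definition 1:* The *outside view* of agent $a$ consists of all messages, together with the inputs, random choices, queries and oracle answers of the other agents. An algorithm is *$\gamma$-concealing* if, for every instance and every $a$, replacing $\mathcal P_a$ by any other policy set changes the law of this view by at most $\gamma$ in total variation.

Without privacy, the sequential greedy algorithm has factor $1/2$ [2], and the continuous greedy algorithm approaches $1-1/\mathrm e$ [3], also over networks [4]. The loss suffered by greedy agents that observe only some of their predecessors is studied in [5], [6].

Rezazadeh and Kia [1] introduced a probabilistic privacy level for (1). They call a selection $\gamma$-private if an observer of the messages cannot attribute any policy to it with probability above $\gamma$. Their factor approaches

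$$1-\exp\!\big(-(1-(1-\gamma)^{1/\kappa_{\max}})\big)\le\gamma,\qquad\kappa_{\max}=\max\nolimits_a\kappa_a.\tag{2}$$

Their agents evaluate $f$ on one another's policies, so the available policies are disclosed even though the final choice stays uncertain. Yet the available policies, such as the sites that a robot can reach, may be the more lasting secret. This leads to our question: what factor is possible if the probability $\gamma$ applies to the disclosure of the policy set?

Differentially private submodular maximization [7]–[9] does not answer this question, since it protects data that define $f$ over a public ground set. Jointly private allocation [10] is closer, because each participant combines public messages with its own data. It obtains near-optimal welfare when goods are in large supply, and shows that such an assumption is needed. We make no assumption of that kind.

An obvious solution is to run a non-private algorithm with probability $\gamma$, which gives a factor linear in $\gamma$, like (2). We show that the optimal factor for large teams is much larger, namely

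$$\sqrt{\gamma\ln(1/\gamma)}\pm O(\sqrt\gamma).$$

The guarantee of our algorithm does not depend on $N$, the budgets, or the sizes of the policy sets. The logarithm is gained by letting the number of disclosing agents vary over many scales. It is lost if that number is capped at $\gamma N$ in every run.

Several ingredients come from earlier work. Responding greedily to a random sample is a technique from online matching and submodular secretary problems [11]–[13]. The simplest case of our algorithm follows that technique, and its constant $3-2\sqrt2$ appears for matchings in [13]. Selecting a random greedy candidate is in the spirit of [14]. The nearest trade-off that we know is the $\Theta(\sqrt{k'/k})$ law of [15] for core-sets of size $k'$ under a cardinality budget $k$. There the items are partitioned at random and only reported items can be selected, whereas our partition is arbitrary and our selected policies are never reported. Our converse hides structure behind a minimum of submodular functions, as in [16], using a criterion from [17].

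## II. Notation

We write $\Delta(\mathcal S|\mathcal R)=f(\mathcal S\cup\mathcal R)-f(\mathcal R)$. This quantity is nonincreasing in $\mathcal R$, and it is nondecreasing and subadditive in $\mathcal S$. We set $\mathcal R_a^\star=\mathcal R^\star\cap\mathcal P_a$. For sets indexed by agents, $\mathcal S_{<a}=\bigcup_{b<a}\mathcal S_b$. Also, $x_+=\max\{x,0\}$, $H_n=\sum_{i=1}^n1/i$, and $\ell=\ln(1/\gamma)$ with $\gamma\in(0,1)$. Constants in $O(\cdot)$ are absolute.

A random observation is $(\varepsilon,\gamma)$-*differentially private* if $\Pr[E]\le\mathrm e^\varepsilon\Pr'[E]+\gamma$ for every event $E$ about it, whenever the two instances differ in one policy set. Definition 1 is the case $\varepsilon=0$, applied to the outside view of the agent whose set changes.

## III. Problem reformulation

For the converse, we replace concealment by a weaker counting condition. Call agent $a$ *exposed* in a run if some other agent makes a query that meets $\mathcal P_a$.

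**Lemma 3.1 (Exposure)** *A $\gamma$-concealing algorithm exposes each agent with probability at most $\gamma$.*

*Proof:* For a fixed $\mathcal P_a$, the event that another agent's query meets $\mathcal P_a$ is determined by the outside view. It has probability zero when agent $a$ is given a set disjoint from $\mathcal P_a$. ■

The same proof applies if the outside view is only $(\varepsilon,\gamma)$-differentially private, for any $\varepsilon$.

For the algorithm, we replace each policy set by a short list of feasible selections. Given $\mathcal B\subset\mathcal P$ and an integer $K$, agent $a$ makes $K\kappa_a$ successive picks from $\mathcal P_a$. Each pick maximizes the marginal value with respect to $\mathcal B$ and all earlier picks. Repetitions are allowed, and ties are broken by a fixed rule. Consecutive groups of $\kappa_a$ picks form the *blocks* $\mathcal Q^1,\dots,\mathcal Q^K$. We put $\mathcal L^i=\bigcup_{j\le i}\mathcal Q^j$ and call $\mathcal L=\mathcal L^K$ the *$K$-block greedy list against $\mathcal B$*.

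**Lemma 3.2 (Greedy lists)** *For every $\mathcal S\subset\mathcal P_a$ with $|\mathcal S|\le\kappa_a$,*

$$K\,\Delta(\mathcal S|\mathcal B\cup\mathcal L)\le\sum_{i=1}^K\Delta(\mathcal S|\mathcal B\cup\mathcal L^i)\le\Delta(\mathcal L|\mathcal B).\tag{3}$$

*Proof:* The first inequality is submodularity. Each pick in block $i$ gains at least $\max_{p\in\mathcal P_a}\Delta(\{p\}|\mathcal B\cup\mathcal L^i)$, so the block gains at least $\Delta(\mathcal S|\mathcal B\cup\mathcal L^i)$. The gains of the blocks sum to $\Delta(\mathcal L|\mathcal B)$. ■

## IV. Distributed selection from concealed policy sets

In Algorithm 1 the agents circulate a public set $\mathcal B$, the *board*. In each round every agent computes a greedy list against the board and announces it with a small probability $\sigma$. Announced policies are never selected. Their purpose is to show the silent agents which contributions are commonly available in the team.

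The parameters are $\sigma\in(0,1)$, an integer $T\ge0$, and positive integers $K_0,\dots,K_T$ such that

$$\pi_t=\tfrac12\sigma K_t(K_t+1)\ \ (1\le t\le T),\qquad\pi_0=1-\sum\nolimits_{t=1}^T\pi_t>0.\tag{4}$$

---

**Algorithm 1** Distributed selection with sampled announcements

1. Agent 1 draws and broadcasts an *instruction*. For $1\le t\le T$ and $1\le j\le K_t$, the instruction is $(t,j)$ with probability $\sigma(K_t+1-j)$, and then $\tau=t$. With the remaining probability $\pi_0$ it is $0$, and then $\tau=0$.
2. Set $\mathcal B\leftarrow\emptyset$. **For** $t=0,\dots,\tau$, and within each round **for** $a=1,\dots,N$:
   - Agent $a$ computes its $K_t$-block greedy list $\mathcal L_{t,a}$ against $\mathcal B$, with blocks $\mathcal Q^j_{t,a}$.
   - It draws an independent bit $\xi_{t,a}$ of mean $\sigma$. If $\xi_{t,a}=1$, it *announces* by setting $\mathcal B\leftarrow\mathcal B\cup\mathcal L_{t,a}$.
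   - It forwards $\mathcal B$.
3. An agent that has announced selects $\bar{\mathcal R}_a=\emptyset$. Every other agent selects
   - $\mathcal Q^j_{t,a}$, under instruction $(t,j)$;
   - a uniformly random block of $\mathcal L_{0,a}$, drawn privately and independently, under instruction $0$.

---

For $\gamma\le\mathrm e^{-16}$ we use the following tuning, in which $u=\ell^{-1/2}$ and $\beta=2(1-u)/\sqrt\gamma$:

$$\sigma=u\gamma,\quad T=\Big\lfloor\frac{u^3}{\sqrt\gamma}\Big\rfloor,\quad K_0=\Big\lceil\frac{1}{u^3\sqrt\gamma}\Big\rceil,\quad K_t=\Big\lfloor\frac\beta t\Big\rfloor-1\ \ (t\ge1).\tag{5}$$

The next two theorems give the performance and the privacy of the algorithm. All proofs for this section are in the appendix.

**Theorem 4.1 (Approximation factor of Algorithm 1)**

*(i) With $T=0$, Algorithm 1 has factor $\big(\frac{K_0+1}{1-\sigma}+\frac1{\sigma K_0}\big)^{-1}$.*

*(ii) For $\gamma\le\mathrm e^{-16}$, the tuning (5) satisfies (4) and gives the factor $\sqrt{\gamma\ln(1/\gamma)}-O(\sqrt\gamma)$.*

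**Theorem 4.2 (Privacy of Algorithm 1)**

*(i) Algorithm 1 is $\gamma$-concealing whenever $\sigma\mathbb E[\tau+1]\le\gamma$. This holds for the tuning (5), and also for $T=0$, $\sigma=\gamma$.*

*(ii) Suppose that $\mathcal P_a$ is random and independent of $f$, the other policy sets and the algorithm's random choices, taken jointly. For any parameters and every $p\in\mathcal U_a$, almost surely*

$$\Pr[p\in\bar{\mathcal R}_a\mid\text{outside view of }a]\le\Pr[p\in\mathcal P_a].$$

If the agents are numbered along a depth-first traversal of a spanning tree, a round takes at most $2(N-1)$ transmissions of the board. Under (5), the expected number of rounds is at most $\gamma/\sigma=\sqrt\ell$, and agent $a$ makes $O(\kappa_a|\mathcal P_a|\ell^{3/2}/\sqrt\gamma)$ queries. No additional computation or communication improves the leading term.

**Theorem 4.3 (Limit for every oracle algorithm)** *Let $N\ge\gamma^{-1}\ln(\mathrm e/\gamma)$. Suppose that an algorithm exposes at most $\gamma N$ agents in expectation on every instance. Then, even on the complete graph with all $\kappa_a=1$, its factor is at most*

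$$\sqrt{\gamma(\ln(1/\gamma)+2)}+2\sqrt\gamma .$$

**Corollary 4.1 (Optimal trade-off)** *In the value oracle model, for every $\gamma\in(0,1)$ and every connected graph with $N\ge\gamma^{-1}\ln(\mathrm e/\gamma)$, the supremum of the factors of $\gamma$-concealing algorithms is $\sqrt{\gamma\ln(1/\gamma)}\pm O(\sqrt\gamma)$.*

The corollary combines Lemma 3.1 with Theorems 4.1–4.3. For $\gamma>\mathrm e^{-16}$ its lower bound is absorbed by the error term.

*Remark 4.1:* An algorithm that exposes at most $\gamma N$ agents in *every* run has factor at most $\sqrt{2\gamma}+o(1)$ as $N\to\infty$. Rare runs with many announcements are therefore necessary for the logarithm. Accordingly, Theorem 4.2(i) averages over the instruction, which must be drawn honestly.

The order of the trade-off is not caused by the oracle model. It persists when the agents know $f$ and may send hashes, sketches or noisy descriptions of their policies.

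**Theorem 4.4 (Limit for a public utility)** *Fix $\gamma\in(0,1)$ and $\varepsilon\ge0$. For every sufficiently large $N$ there are finite catalogs, of size depending on $\gamma,\varepsilon,N$, and a matroid rank function $f$ with the following property. Let all $\kappa_a=1$ and let every agent know $f$ in full. Every algorithm that exchanges finitely many bits, and whose message transcript (including any shared randomness) is $(\varepsilon,\gamma)$-differentially private, has factor at most*

$$\sqrt{2\gamma(\ln(1/\gamma)+2)}+2\sqrt\gamma .$$

The tuning (5) is meant for the limit $\gamma\to0$. For moderate $\gamma$ one can take $T=0$, $\sigma=\gamma$ and $K_0=\lceil\gamma^{-1/2}\rceil$. At $\gamma=0.01$ this gives a factor above $0.047$ for all budgets, while (2) is below $0.01$.

The two guarantees address different observers. If the observer already knows $f$ and the policy sets, no $\gamma$-private selection in the sense of [1] has factor above $\gamma$, as an instance with a single valuable policy shows. Algorithm 1 makes no promise about its selection against that observer. Suppose instead that the observer has an independent prior under which each policy is available with probability at most $\gamma$. Then Theorem 4.2(ii) makes the selection $\gamma$-private for *all* parameters. If only the selection needs protection from this second observer, the choice $T=0$, $K_0=1$, $\sigma=\sqrt2-1$ gives the constant factor $3-2\sqrt2$, however small $\gamma$ is.

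## V. Conclusion

We studied distributed submodular maximization when each agent's policy set must remain concealed except with probability $\gamma$. For large teams in the value oracle model, the optimal factor is asymptotic to $\sqrt{\gamma\ln(1/\gamma)}$ as $\gamma\to0$, and sampled greedy lists attain it in polynomial time. With a public utility and unrestricted catalog size, the same order holds and the leading constant lies between $1$ and $\sqrt2$. That constant, and the exact trade-off for moderate $\gamma$, remain open.

## VI. Appendix

*Proof:* **[Proof of Theorem 4.1]** The instruction only determines when the rounds stop and which blocks are selected. We may therefore run all $T+1$ rounds and draw the instruction afterwards.

Let $\mathcal B_{t,a}$ be the board received by agent $a$ in round $t$, let $\mathcal B^0$ be the board after round $0$, and let $\mathcal B$ be the final board. Let $\mathcal R^0=\bigcup_a\mathcal R^0_a$ and $\mathcal R^{t,j}$ be the outputs under instructions $0$ and $(t,j)$. Put

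$$\bar K=\sum_{t=1}^TK_t,\qquad\lambda=\sigma\bar K,\qquad\theta=\sigma(T+1),$$

$$r=\mathbb E[f(\mathcal R^0)],\qquad V=\sigma\sum_{t=1}^T\sum_{j=1}^{K_t}(K_t+1-j)\,\mathbb E[f(\mathcal R^{t,j})].$$

Then $\mathbb E[f(\bar{\mathcal R})]=\pi_0r+V$. Since $\xi_{t,a}$ is independent of $(\mathcal B_{t,a},\mathcal L_{t,a})$, telescoping gives

$$W:=\mathbb E[f(\mathcal B)]=\sigma\sum_{t=0}^T\sum_a\mathbb E[\Delta(\mathcal L_{t,a}|\mathcal B_{t,a})].\tag{6}$$

*Step 1: bounding the value of the board by the output of instruction $0$.* Let $D=\sum_a\mathbb E[\Delta(\mathcal L_{0,a}|\mathcal R^0_{<a})]$. The bit $\xi_{0,a}$ and the random block index of agent $a$ are independent of $(\mathcal L_{0,a},\mathcal R^0_{<a})$. Subadditivity over the blocks gives

$$r=\sum_a\mathbb E[\Delta(\mathcal R^0_a|\mathcal R^0_{<a})]\ge\frac{1-\sigma}{K_0}D.\tag{7}$$

By monotonicity and submodularity,

$$f(\mathcal B)\le f(\mathcal R^0)+\sum_a\xi_{0,a}\Delta(\mathcal L_{0,a}|\mathcal R^0_{<a})+\sum_{t=1}^T\sum_a\xi_{t,a}\Delta(\mathcal L_{t,a}|\mathcal R^0\cup\mathcal B^0).\tag{8}$$

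For $t\ge1$, apply (3) to the list $\mathcal L_{0,a}$, taking each of the $K_t$ blocks of $\mathcal L_{t,a}$ as $\mathcal S$. This yields

$$\begin{aligned}\Delta(\mathcal L_{t,a}|\mathcal R^0\cup\mathcal B^0)&\le\Delta(\mathcal L_{0,a}|\mathcal R^0_{<a})+\Delta(\mathcal L_{t,a}|\mathcal B_{0,a}\cup\mathcal L_{0,a})\\&\le\Delta(\mathcal L_{0,a}|\mathcal R^0_{<a})+\frac{K_t}{K_0}\Delta(\mathcal L_{0,a}|\mathcal B_{0,a}).\end{aligned}$$

The last expression is independent of $\xi_{t,a}$. Substituting it in (8), taking expectations and using (6), we obtain

$$W\le r+\theta D+\frac{\bar K}{K_0}W.\tag{9}$$

*Step 2: proof of (i).* Let $T=0$ and $\mathcal Y=\bigcup_a\mathcal L_{0,a}$. Since $\mathcal R^0_b\subset\mathcal L_{0,b}$ for every $b$, telescoping gives $\mathbb E[f(\mathcal Y)]\le D$. The set $\mathcal Y$ contains every board, so (3) and (6) give

$$f(\mathcal R^\star)\le\mathbb E\Big[f(\mathcal Y)+\sum_a\Delta(\mathcal R_a^\star|\mathcal Y)\Big]\le D+\frac{W}{\sigma K_0}.$$

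By (9), $W\le r+\sigma D$. Inserting this and (7) proves (i).

*Step 3: the later rounds.* Let $\mathcal Z$ be the set of agents with $\xi_{t,a}=0$ for all $t\le T$, and let $\mathcal O=\bigcup_{a\in\mathcal Z}\mathcal R_a^\star$. We have $f(\mathcal O)\ge\sum_{a\in\mathcal Z}\Delta(\mathcal R_a^\star|\mathcal R^\star_{<a})$ and $\Pr[a\in\mathcal Z]\ge1-\theta$. Hence $\mathbb E[f(\mathcal O)]\ge(1-\theta)f(\mathcal R^\star)$.

Fix $t\ge1$ and $1\le i\le K_t$, and now let $\mathcal Y=\mathcal B\cup\bigcup_{a\in\mathcal Z}\mathcal L^i_{t,a}$. For $a\in\mathcal Z$, the block $\mathcal Q^j_{t,a}$ lies in $\mathcal R^{t,j}$. Therefore

$$\begin{aligned}f(\mathcal O)&\le f(\mathcal Y)+\sum_{a\in\mathcal Z}\Delta(\mathcal R_a^\star|\mathcal Y)\\&\le f(\mathcal B)+\sum_{j=1}^if(\mathcal R^{t,j})+\sum_{a\in\mathcal A}\Delta(\mathcal R_a^\star|\mathcal B_{t,a}\cup\mathcal L^i_{t,a}).\end{aligned}$$

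Summing over $i$ and using (3),

$$K_tf(\mathcal O)\le K_tf(\mathcal B)+\sum_{j=1}^{K_t}(K_t+1-j)f(\mathcal R^{t,j})+\sum_a\Delta(\mathcal L_{t,a}|\mathcal B_{t,a}).$$

Multiply by $\sigma$, sum over $t\ge1$ and take expectations. By (6),

$$\lambda(1-\theta)f(\mathcal R^\star)\le V+(1+\lambda)W.\tag{10}$$

*Step 4: proof of (ii).* For $\ell\ge16$ we have $u\le1/4$, $T\ge1$ and $\beta/T\ge2(1-u)u^{-3}\ge2$, so every $K_t$ is positive. Moreover,

$$\pi_t\le\frac{\sigma\beta^2}{2t^2}\ \ (t\geq1),\qquad\frac\ell2-\frac32\ln\ell\le\ln(T+1)\le H_T\le1+\ln T\le\frac\ell2.\tag{11}$$

Thus $1-\pi_0\le\sigma\beta^2=4u(1-u)^2<1$, which proves (4).

From $\beta H_T-2T\le\bar K\le\beta H_T$ we get $(1-O(u))\ell/\sqrt\gamma\le\bar K\le\ell/\sqrt\gamma$. Consequently

$$(1-O(u))\sqrt{\gamma\ell}\le\lambda\le u,\qquad\bar K/K_0\le u,\qquad\theta\le\theta K_0\le4u.$$

Now (7) and (9) give $W\le(1+O(u))r$, and (10) gives $r+V\ge(1-O(u))\sqrt{\gamma\ell}\,f(\mathcal R^\star)$. Finally, $\mathbb E[f(\bar{\mathcal R})]\ge\pi_0(r+V)$, where $\pi_0\ge1-4u$, and $u\sqrt{\gamma\ell}=\sqrt\gamma$. ■

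*Proof:* **[Proof of Theorem 4.2]** Use the same random choices for two possible sets $\mathcal P_a$. If $\xi_{t,a}=0$ for all $t\le\tau$, agent $a$ never alters the board, and the two outside views coincide. This event fails with probability at most $\sigma\mathbb E[\tau+1]$. Under (5), the bounds (11) give

$$\sigma\mathbb E[\tau+1]\le\sigma+\tfrac12\sigma^2\beta^2H_T\le\gamma\big(u+(1-u)^2\big)\le\gamma,$$

which proves (i).

For (ii), condition additionally on $f$, the other policy sets and all random choices. These determine whether $a$ announces. If it does, then $\bar{\mathcal R}_a=\emptyset$. If it does not, they also determine the outside view, so $\mathcal P_a$ keeps its prior law, and $\bar{\mathcal R}_a\subset\mathcal P_a$. Averaging over the additional conditioning proves the claim. ■

To prove Theorem 4.3, we construct a utility whose structure becomes visible only as a query involves more agents. Give each policy a *type* $k_p\in\{1,\dots,K\}$. For $1\le k\le K$ define

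$$z_k(\mathcal S)=\sum_{p\in\mathcal S}\frac1{\max\{k_p,k\}},\qquad\phi_k(z)=\sum_{i=1}^k\min\Big\{z,\frac ik\Big\},\qquad g_k=\phi_k\circ z_k.$$

Given thresholds $n_1,\dots,n_{K-1}\ge0$, put

$$F_k(\mathcal S)=\frac12\sum_{i=k}^{K-1}n_i+\sum_ag_k(\mathcal S\cap\mathcal P_a),\qquad f(\mathcal S)=\min_{1\le k\le K}F_k(\mathcal S).\tag{12}$$

**Lemma 6.1** *The function $f$ in (12) is normalized, monotone and submodular. If $k<K$ and $\mathcal S$ meets at most $n_k$ policy sets, then $F_{k+1}(\mathcal S)\le F_k(\mathcal S)$.*

*Proof:* Each $\phi_k$ is concave and nondecreasing, so each $F_k$ is monotone and submodular. Hence $f$ is monotone, and $f(\emptyset)=F_K(\emptyset)=0$.

We claim that $g_{k+1}-g_k$ is monotone. Note that $z_{k+1}(\mathcal S)\le z_k(\mathcal S)$, and consider adding a policy $p\notin\mathcal S$.

- Suppose $k_p\le k$. Shifting the index in the definition of $\phi_k$ gives $\phi_k(z+1/k)-\phi_k(z)=(1-z)_+$. So $p$ adds $(1-z_k(\mathcal S))_+$ to $g_k$, and it adds $(1-z_{k+1}(\mathcal S))_+$, which is no smaller, to $g_{k+1}$.
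- Suppose $k_p\ge k+1$. Then both $z_k$ and $z_{k+1}$ grow by $1/k_p$. The right derivative of $\phi_k$ is $\lceil k(1-z)_+\rceil$, which is nondecreasing in $k$ and nonincreasing in $z$. Again $g_{k+1}$ gains at least as much as $g_k$.

This proves the claim for any finite collection of typed elements. Appending $k+1$ auxiliary elements of type $1$ makes both $z_k$ and $z_{k+1}$ at least $1$, and $\phi_k(z)=(k+1)/2$ for $z\ge1$. Therefore $g_{k+1}-g_k\le1/2$ on every set. This difference vanishes on $\emptyset$, which gives the second assertion.

The claim also shows that $F_l-F_k$ is monotone for $l\ge k$. Given $\mathcal S$ and $\mathcal T$, write $f(\mathcal S)=F_k(\mathcal S)$ and $f(\mathcal T)=F_l(\mathcal T)$, where by symmetry $k\le l$. As in [17],

$$\begin{aligned}f(\mathcal S\cup\mathcal T)+f(\mathcal S\cap\mathcal T)&\le F_k(\mathcal S\cup\mathcal T)+F_l(\mathcal S\cap\mathcal T)\\&\le F_k(\mathcal S)+F_k(\mathcal T)+(F_l-F_k)(\mathcal S\cap\mathcal T)\\&\le F_k(\mathcal S)+F_l(\mathcal T).\end{aligned}$$

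Thus $f$ is submodular. ■

*Proof:* **[Proof of Theorem 4.3]** Let $K=\lceil\gamma^{-1/2}\rceil$ and $H=H_{K-1}$, so that $1\le H\le1+\ell/2$. Use (12) with $n_k=c/k$, where $c=N\sqrt{2\gamma/H}$.

Fix $\eta\in(0,1)$. Give each agent the same number of policies, with fixed names, and draw the types independently with $\Pr[k_p\le k]=\eta^{K-k}$ for $1\le k\le K$. Take the number of policies so large that each agent has one of type $1$ with probability at least $1-\eta$. Such a policy has $g_k(\{p\})=1$ for every $k$, whereas $g_1(\{p\})=1/k_p$ in general. Therefore

$$\mathbb E[f(\mathcal R^\star)]\ge(1-\eta)N,\qquad f(\bar{\mathcal R})\le F_1(\bar{\mathcal R})=\frac{cH}2+\sum_{p\in\bar{\mathcal R}}\frac1{k_p}.\tag{13}$$

For an integer $n\ge1$ define

$$k(n)=\min\{K,\lfloor c/n\rfloor+1\},\qquad\text{so that}\quad\frac1{k(n)}\le\frac1K+\frac nc.\tag{14}$$

By Lemma 6.1, if $\mathcal S$ meets at most $n$ policy sets, the minimum in (12) may be restricted to $k\ge k(n)$. Then $f(\mathcal S)$ depends on the types only through the *censored types* $\max\{k_p,k(n)\}$.

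Let $\mathcal X$ be the set of agents exposed by the end of the run. Fix the algorithm's random choices, and consider a type assignment for which $|\mathcal X|+1=n$. Every query of this run meets at most $n$ policy sets, namely that of the querying agent and those in $\mathcal X$. By induction over the queries, any assignment with the same censored types produces the same run. Hence the event

$$E_{n,p}=\{|\mathcal X|+1=n,\ p\in\bar{\mathcal R}\}$$

is determined by the random choices and the types censored at $k(n)$.

Given these data, $k_p<k(n)$ has probability at most $\eta$. Therefore

$$\mathbb E[\mathbf 1_{E_{n,p}}/k_p]\le\Big(\frac1{k(n)}+\eta\Big)\Pr[E_{n,p}].$$

Sum over $n$ and $p$, using $|\bar{\mathcal R}|\le N$, $\mathbb E|\mathcal X|\le\gamma N$ and (14). With (13), any factor $\alpha$ of the algorithm satisfies

$$(1-\eta)\alpha\le\frac{cH}{2N}+\frac1K+\frac{\gamma N+1}c+\eta=\sqrt{2\gamma H}+\frac1K+\frac1c+\eta.$$

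Here $1/K\le\sqrt\gamma$, and $N\ge H/\gamma$ gives $1/c\le\sqrt\gamma$. Letting $\eta\to0$ completes the proof. ■

*Proof:* **[Proof of Remark 4.1]** Use the same construction with $K=\lceil\sqrt{2/\gamma}\rceil$ and every $n_k=\gamma N+1$. By Lemma 6.1, every query is answered by $F_K$, which does not depend on the types. Hence

$$(1-\eta)\alpha\le\frac{(K-1)(\gamma N+1)}{2N}+\frac1K+\eta\le\sqrt{2\gamma}+\frac K{2N}+\eta.$$

Let $\eta\to0$ and $N\to\infty$. ■

*Proof:* **[Proof of Theorem 4.4]** Let $K=\lceil\gamma^{-1/2}\rceil$, $H=H_{K-1}$ and $c=N\sqrt{\gamma/H}$, and define $k(n)$ by (14) with this $c$. Let $\mathbb F$ be a field with $q$ elements. Below, $o(1)$ refers to $q\to\infty$ with all other parameters fixed, uniformly over algorithms.

*Step 1: the instance.* Set $\mathcal U_a=\{a\}\times\{1,\dots,K\}\times\mathbb F^N$, and let $f$ be the dimension of the span of the last coordinates. An input $v_a\in(\mathbb F^N)^K$ specifies the policy set $\mathcal P_a=\{(a,i,v_{a,i}):i\le K\}$.

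For $2\le k\le K$, let $d_k=\lfloor c/(k-1)\rfloor$ and draw a uniform linear map $A_k:\mathbb F^{d_k}\to\mathbb F^N$. Each agent receives one vector of each type, in uniformly random order. Its type-$1$ vector is uniform in $\mathbb F^N$. Its type-$k$ vector is the image under $A_k$ of a uniform coefficient vector. All draws are independent. The *record* $y_a$ consists of $v_a$ and the order of its types; the agent sees only $v_a$.

For $n\le d$, a family of $n$ independent uniform vectors in $\mathbb F^d$ is linearly dependent with probability at most $1/(q-1)$. Thus

$$\mathbb E[f(\mathcal R^\star)]\ge N-o(1),\qquad f(\bar{\mathcal R})\le cH+J,\tag{15}$$

where $J$ counts the agents that select their type-$1$ policy.

*Step 2: a substitute for exposure.* The probability of a transcript $m$ factors as $\prod_aw_a(m,v_a)$, where $w_a$ is the probability that the random choices of $a$ are consistent with $m$ (see [18]). Given $m$, the law of an agent's selection depends only on its own input. Shared randomness is treated as a message.

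Fix $\Lambda>\mathrm e^\varepsilon$. Call $a$ *flagged* if $w_a(m,v_a)>\Lambda w_a(m,0)$, where $0$ is the all-zero input. For fixed inputs, the set of transcripts that flag $a$ becomes at least $\Lambda$ times less likely when $v_a$ is replaced by $0$. Differential privacy therefore gives

$$\Pr[a\text{ is flagged}]\le\gamma':=\frac{\gamma}{1-\mathrm e^\varepsilon/\Lambda}.\tag{16}$$

*Step 3: replacing hidden vectors by uniform ones.* Fix $\mathcal X\subsetneq\mathcal A$, put $n=|\mathcal X|+2$, and call the types $k\le k(n)$ *hidden*. Let $Z$ consist of

- the records of the agents in $\mathcal X$;
- the maps $A_k$ with $k>k(n)$;
- the transcript $m$ of an auxiliary run in which the agents outside $\mathcal X$ have input $0$.

Given $Z$ and the hidden maps, the records outside $\mathcal X$ are independent with a common law $\mu$. Let $\nu$ be the law obtained from $\mu$ by replacing all vectors of hidden type with independent uniform vectors. It depends only on $Z$.

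Consider $Z$ together with two independent draws $y,y'$ from $\mu$. For each hidden $k\ge2$, these records contain $n\le d_k$ vectors of type $k$. When their coefficient vectors are linearly independent, these $n$ vectors are independent and uniform. So the law of $(Z,y,y')$ is within total variation $K/(q-1)$ of the law in which all vectors of hidden type are independent and uniform. The same holds when $y,y'$ are drawn from $\nu$. The two laws thus differ by at most $2K/(q-1)$.

For a function $h(Z,y)\in[0,1]$, write $\mu h$ and $\nu h$ for its means over $y$, and let $\tilde h=h-\nu h$. The product $\tilde h(Z,y)\tilde h(Z,y')$ lies in $[-1,1]$. Its expectation is $\mathbb E[(\mu h-\nu h)^2]$ under the first law and $0$ under the second. Hence $\mathbb E[(\mu h-\nu h)^2]\le4K/(q-1)$. For any such functions $h_a$, replacing one factor at a time gives

$$\Big|\mathbb E\prod_{a\notin\mathcal X}\mu h_a-\mathbb E\prod_{a\notin\mathcal X}\nu h_a\Big|\le2N\sqrt{\frac K{q-1}}.\tag{17}$$

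*Step 4: bounding $J$.* Let $\mathcal F$ be the set of flagged agents in the actual run. Using the auxiliary transcript $m$, define

$$h_a=\frac{w_a(m,v_a)}{\Lambda w_a(m,0)}\,\mathbf 1[(m,v_a)\text{ does not flag }a]\in[0,1],\qquad a\notin\mathcal X.$$

Let $\chi(Z)$ indicate that $m$ flags every agent in $\mathcal X$. An unflagged agent with $w_a(m,0)=0$ also has $w_a(m,v_a)=0$, so the factorization gives

$$\Pr[\mathcal F=\mathcal X]=\Lambda^{N-|\mathcal X|}\,\mathbb E\Big[\chi\prod_{a\notin\mathcal X}\mu h_a\Big].\tag{18}$$

Fix $b\notin\mathcal X$, and let $s_b(m,y_b)$ be the conditional probability that $b$ selects its type-$1$ policy. Replacing $h_b$ by $h_bs_b$ in (18) gives the probability that $\mathcal F=\mathcal X$ and $b$ makes this selection.

Under $\nu$, given $v_b$ and the positions of the types that are not hidden, the type-$1$ position is uniform over the other $k(n)$ positions. Thus $\nu(h_bs_b)\le\nu h_b/k(n)$. Applying (17) twice, with $\chi$ absorbed into $h_b$, yields

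$$\Pr[\mathcal F=\mathcal X,\ b\text{ selects type }1]\le\frac{\Pr[\mathcal F=\mathcal X]}{k(|\mathcal X|+2)}+o(1).$$

Sum over $\mathcal X$ and $b\notin\mathcal X$, and count every flagged agent as selecting type $1$. By (14) and (16),

$$\frac{\mathbb E[J]}N\le\gamma'+\frac1K+\frac{\gamma'N+2}c+o(1).$$

Take $\Lambda$, then $N$, then $q$ large. By (15), the resulting bound on the factor is arbitrarily close to $2\sqrt{\gamma H}+1/K+\gamma$. This is strictly below the stated bound, since $H\le1+\ell/2$, $1/K\le\sqrt\gamma$ and $\gamma<\sqrt\gamma$. ■
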